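# Set Estimation and Oracle Inference in Irregular Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the identified set of an analytic moment equality or inequality model can always be estimated at rate $n^{-1/2}$ in Hausdorff distance. One estimator attains this rate at every fixed distribution, without a rank condition, a constraint qualification, convexity, or a bound on the order of identification. The result holds for every compact set definable from the moment function and its derivatives by algebraic operations and quantifiers. It comes with a functional central limit theorem and bootstrap confidence sets. For single-valued targets, we construct an asymptotically normal estimator that recovers the support and is at least as efficient as any smooth estimator told which of finitely many definable restrictions hold. This carries the oracle theory of Quaini and Trojani from singular linear regression to all analytic moment models. If the moments are only infinitely differentiable, no rate can be guaranteed.

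**Keywords:** identified set; oracle property; ridgeless estimand; irregular designs; resolution of singularities.

**JEL classification:** C13, C14, C18, C52.

## 1. Introduction

Rank conditions and constraint qualifications are the usual route to $\sqrt n$-asymptotics in econometrics. When they fail, familiar estimators slow down. This happens to penalized least squares under nearly-singular designs (Knight and Fu, 2000), and to GMM under a deficient Jacobian (Sargan, 1983; Dovonon and Renault, 2013).

Partial identification makes the problem harder. The set estimator of Chernozhukov, Hong and Tamer (2007) converges at a rate governed by how quickly the moment conditions are violated away from the identified set, and this rate can be an arbitrarily small power of $n$. Existing $\sqrt n$-results for sets use convex structure (Beresteanu and Molinari, 2008; Kaido and Santos, 2014) or assumptions closely tied to constraint qualifications (Kaido, Molinari and Stoye, 2022).

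Quaini and Trojani (2022) show that the slowdown can be avoided in linear regression. Their target is the Ridgeless estimand $Q_0^+\delta_0$, a discontinuous function of the population moments. They recover the rank of $Q_0$ by thresholding, apply a formula that is smooth once the rank is known, and add a proximal step to obtain the oracle property of Fan and Li (2001). In their model, one integer with finitely many values describes the irregularity. In a nonlinear model the unknown is a function. Its zero set may have cusps, crossings, and components of different dimensions, along which it may vanish to any order.

This paper shows that their phenomenon is nevertheless general. Let $m_0(\theta)=\mathbb E[g(w,\theta)]$ be real analytic and otherwise unrestricted. Let $S(m_0)$ be a nonempty compact set described by a first-order formula in $m_0$, such as an identified set, a projection of it, or a set of pseudo-true values. We construct one estimator $\hat S_n$ such that
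$$d_H\big(\hat S_n,S(m_0)\big)=O_{\Pr}(n^{-1/2})\qquad\text{for every such } m_0, \tag{1}$$
where $d_H$ is the Hausdorff distance.

Our first contribution is geometric. We cover the infinite-dimensional space of analytic moment functions by countably many closed pieces. On each piece, $S(m)$ has a parametrization that depends smoothly on $m$, up to and including its singular points. These pieces take the place of the rank.

Our second contribution is the resulting sampling theory. A single threshold selects the correct piece. This gives (1), a Gaussian limit for the estimated parametrization, and confidence sets with radius of order $n^{-1/2}$. It also decides consistently any first-order property of the model, such as point identification or the dimension of the identified set.

Our third contribution is an oracle theorem for every single-valued definable target, including sharp bounds and the nonlinear Ridgeless estimand. Finally, we show that analyticity cannot be weakened to infinite differentiability.

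The closest earlier results treat particular finite-dimensional targets. Voronin (2025) obtains a pointwise $\sqrt n$-rate and normal inference for the value of a linear program without constraint qualifications. Lee and Liao (2018) restore standard GMM asymptotics when the identification failure has a known form. Heinrich and Kahn (2018) show that finite mixtures admit a pointwise $\sqrt n$-rate although their minimax rate is slower. To our knowledge, (1) is new even for polynomial moment equalities. Our proofs build on the complement theorem of Gabrielov (1996) and the resolution theorem of Bierstone and Milman (2004).

As in Quaini and Trojani (2022), the limit theory is pointwise in the distribution. Uniform versions are impossible at this level of generality (Leeb and Pötscher, 2008; Hirano and Porter, 2012), although we give a finite-sample bound on the worst-case cost. The results establish what is statistically attainable. We do not provide an efficient algorithm.

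Section 2 sets up the framework and states the geometric theorem. Section 3 develops the asymptotic and oracle theory. Section 4 applies it to moment models with irregular designs. Background, supporting results, and all proofs are in the Supplementary Material (SM).

## 2. Estimation framework

A *box* is a product of compact nondegenerate intervals with rational endpoints. Let $\Theta\subset\mathbb R^d$ be a box in the interior of a box $\Theta^+$. Let $\mathcal H$ consist of the $C^\infty$ functions $f:\Theta^+\to\mathbb R^q$ with
$$\|f\|^2:=\sum_{\alpha\in\mathbb N^d}(|\alpha|!)^{-4}\int_{\Theta^+}|\partial^\alpha f|^2<\infty .$$
This is a separable Hilbert space, and by Sobolev's inequality it embeds continuously in every $C^k(\Theta^+)$. Let $\mathcal A$ be the set of $\mathbb R^q$-valued functions that are real analytic on some neighborhood of $\Theta^+$. Cauchy's estimates give $\mathcal A\subset\mathcal H$. Subsets of $\mathcal A$ carry the topology of $\mathcal H$.

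### 2.1 Definable estimands

**Definition 1 (Definable estimands and hypotheses).** A *formula* is built in finitely many steps, using "and", "or", "not", and quantifiers over real variables, from atoms of two kinds:

1. $P(x)=0$ or $P(x)>0$, where $P$ is a polynomial with rational coefficients;
2. "$\theta\in\Theta$ and $y=\partial^\alpha m_l(\theta)$", where $m_l$ is a component of $m$.

A formula with $p$ free variables assigns to each $m\in\mathcal A$ a set $S(m)\subseteq\mathbb R^p$, called a *definable estimand*. A formula without free variables is a *definable hypothesis*.

Known real constants and known analytic functions can be appended to $m$ as extra components.

From now on we fix a definable estimand $S$ and finitely many definable hypotheses, whose truth values form the vector $h(m)$. We also fix a model $\mathcal M\subseteq\mathcal A$, which may be any set on which $S(m)$ is nonempty and compact.

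**Example 1 (Moment equalities and inequalities).** The identified set
$$\Theta_I(m):=\{\theta\in\Theta:\ m_l(\theta)=0\text{ for }l\le q_1,\quad m_l(\theta)\ge0\text{ for }l>q_1\} \tag{2}$$
is definable. So are its projections and the bounds $\max_{\theta\in\Theta_I(m)}\theta_i$. So is its element of minimum norm, with ties broken lexicographically, which we call the nonlinear Ridgeless estimand. A continuum of inequalities is covered by quantifying over some coordinates of $\theta$.

Definable hypotheses include correct specification, point identification, convexity of $\Theta_I(m)$, and a given Jacobian rank at the Ridgeless estimand. The statement $\dim\Theta_I(m)\ge k$ is also definable, since it says that some projection on $k$ coordinates has nonempty interior.

### 2.2 Smooth representation on closed pieces

The map $m\mapsto S(m)$ can be discontinuous. Where it is continuous, it can fail to be Hölder continuous of any given order. The next theorem shows that both defects disappear on suitable closed subsets.

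**Theorem 1 (Smooth representation).** *There are sets $F_1,F_2,\ldots$, closed in $\mathcal M$ and covering $\mathcal M$, with the following properties for every $j$.*

*(i) The vector $h(m)$ is constant on $F_j$.*

*(ii) There are an open set $U_j\subseteq\mathcal H$ containing $F_j$, a finite disjoint union of compact cubes $T_j$, and a twice continuously Fréchet differentiable map $\Psi_j:U_j\to C(T_j;\mathbb R^p)$ such that*
$$S(m)=\{\Psi_j(m)(t):t\in T_j\}\qquad\text{for all }m\in F_j .$$

Each part of the statement has a statistical role. Countability and closedness allow a piece containing $m_0$ to be learned from data. The map $\Psi_j$ is defined on an open set, so it can be applied to a sample moment function, which typically lies outside $F_j$. Differentiability in the supremum norm prevents the error from deteriorating near singular points of $S(m_0)$.

### 2.3 The estimator

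Let $\hat m_n\in\mathcal H$ be a benchmark estimator of $m_0$ and let $\nu_n>0$ be a threshold. Define
$$\hat j_n:=\min\{j:\operatorname{dist}(\hat m_n,F_j)<\nu_n\},\qquad \hat u_n:=\Psi_{\hat j_n}(\hat m_n),\qquad \hat S_n:=\hat u_n(T_{\hat j_n}). \tag{3}$$
Let $\hat h_n$ be the value of $h$ on $F_{\hat j_n}$. Here and below, a statistic takes a fixed default value when its defining expression does not exist. All these statistics are measurable, because distance functions and the maps $\Psi_j$ are continuous. Selecting the first compatible closed set is a device from topological hypothesis testing (Dembo and Peres, 1994).

**Example 2 (Linear regression).** Let $m=(Q,\delta)$ be constant in $\theta$, with $Q\succeq0$ and $\delta\in\operatorname{Range}(Q)$, and let $S(m)=\{Q^+\delta\}$. With no hypotheses listed, the pieces may be taken as the sets on which $Q$ has rank $r$ and all its nonzero eigenvalues are at least $1/k$. The map $\Psi_j$ inverts the $r$ largest eigenvalues of $Q$ and applies the result to $\delta$. Once the rank is correctly selected, (3) is the modified Ridgeless estimator of Quaini and Trojani (2022).

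## 3. Asymptotic properties

We use a high-level condition on the benchmark, under which the data-generating process may vary with $n$, and a primitive special case.

**Assumption 1.** $m_0\in\mathcal M$, and $r_n(\hat m_n-m_0)\to_d\eta$ in $\mathcal H$ for some $r_n\to\infty$. The threshold satisfies $\nu_n\to0$ and $r_n\nu_n\to\infty$.

**Assumption 2.** $\hat m_n=n^{-1}\sum_{i\le n}g_i$, where the $g_i=g(w_i,\cdot)$ are i.i.d. in $\mathcal H$, with $\mathbb E\|g_i\|^4<\infty$ and $m_0=\mathbb E g_i\in\mathcal M$. The threshold satisfies $\nu_n\to0$ and $\sqrt n\,\nu_n\to\infty$.

By the Hilbert space central limit theorem, Assumption 2 implies Assumption 1 with $r_n=\sqrt n$ and $\eta\sim N(0,\Omega_0)$, where $\Omega_0$ is the covariance operator of $g_i$.

The moment bound and the analyticity of $m_0$ both hold if $g(w,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\Theta^+$, with an envelope that has four moments. This covers moments polynomial in $\theta$, as well as the usual logit, probit, and exponential specifications with bounded covariates.

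### 3.1 Asymptotic distribution and confidence sets

Put $j_0:=\min\{j:m_0\in F_j\}$ and $u_0:=\Psi_{j_0}(m_0)$, so that $u_0$ parametrizes $S(m_0)$. Under Assumption 2, let
$$\eta_n^*:=n^{-1/2}\sum_{i\le n}\xi_i(g_i-\hat m_n),$$
where the $\xi_i$ are i.i.d. standard normal and independent of the data. For $\alpha\in(0,1)$, let $\hat c_n$ be the conditional $(1-\alpha)$-quantile of $\|D\Psi_{\hat j_n}(\hat m_n)\eta_n^*\|_\infty$.

**Theorem 2 (Estimation and inference for definable sets).** *Let Assumption 1 hold.*

*(i) $\Pr(\hat j_n=j_0)\to1$, and hence $\Pr(\hat h_n=h(m_0))\to1$.*

*(ii) $r_n(\hat u_n-u_0)\to_d D\Psi_{j_0}(m_0)\eta$ in $C(T_{j_0};\mathbb R^p)$, where the left side is set to zero if $\hat j_n\ne j_0$. Moreover,*
$$d_H\big(\hat S_n,S(m_0)\big)=O_{\Pr}(1/r_n).$$

*(iii) Under Assumption 2, for every fixed $\epsilon>0$, we have $\hat c_n=O_{\Pr}(1)$ and*
$$\liminf_{n\to\infty}\Pr\Big(d_H\big(\hat S_n,S(m_0)\big)\le\frac{\hat c_n+\epsilon}{\sqrt n}\Big)\ge1-\alpha .$$

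The estimand thus inherits the rate of the benchmark, with no logarithmic loss. Enlarging $\hat S_n$ by the radius in part (iii) gives a confidence set for the whole of $S(m_0)$. The same radius gives simultaneous intervals for the maxima and minima over $S(m_0)$ of all 1-Lipschitz functions. The constant $\epsilon$ guards against a degenerate limit.

**Example 1 (continued).** Suppose that the true moment equality on $[-1,1]^2$ is $m_0(\theta)=(\theta_2^2-\theta_1^3)^k$. Then $\Theta_I(m_0)$ is the cusp $\{(t^2,t^3):|t|\le1\}$. With probability tending to one, the level set $\{|\hat m_n|\le\nu_n\}$ contains the point $(-(\nu_n/2)^{1/(3k)},0)$. Its Hausdorff error is therefore of larger order than $n^{-1/(6k)}$. The estimator (3) has error $O_{\Pr}(n^{-1/2})$, without knowing $k$, the presence of a cusp, or that $m_0$ is a polynomial.

### 3.2 Oracle property

Now suppose that $S(m)=\{\psi(m)\}$ is a singleton on $\mathcal M$, and include the statements $\psi_i(m)=0$ among the hypotheses. We compare our estimator with those available to a researcher who knows $h(m_0)$.

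**Definition 2 (Oracle rules).** An *oracle rule at $m_0$* is a $C^2$ map $\Phi$, from a neighborhood of $m_0$ in $\mathcal H$ to $\mathbb R^p$, such that $\Phi(m)=\psi(m)$ for all $m\in\mathcal M$ near $m_0$ with $h(m)=h(m_0)$. The asymptotic variance of $\Phi(\hat m_n)$ is
$$V_\Phi:=D\Phi(m_0)\,\Omega_0\,D\Phi(m_0)^* .$$

The rule may be tailored to the true distribution. For instance, if $h(m)=h(m_0)$ implies smooth restrictions $R(m)=0$, then $\Phi-AR$ is again an oracle rule for every matrix $A$. This includes the $A$ that uses the restrictions optimally.

**Theorem 3 (Oracle estimation of definable parameters).** *There are statistics $\hat\beta_n$ and $\hat V_n$ with the following properties under every distribution satisfying Assumption 2.*

*(a) (Oracle selection) $\Pr\big(\{i:\hat\beta_{ni}\ne0\}=\{i:\psi_i(m_0)\ne0\}\big)\to1$.*

*(b) (Asymptotic normality) For a centered, square-integrable function $\varphi_*$ with variance $V$,*
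$$\sqrt n\big(\hat\beta_n-\psi(m_0)\big)=\frac1{\sqrt n}\sum_{i\le n}\varphi_*(g_i)+o_{\Pr}(1)\to_dN(0,V),\qquad \hat V_n\to_{\Pr}V .$$

*(c) (Oracle efficiency) $V\preceq V_\Phi$ for every oracle rule $\Phi$ at $m_0$.*

Parts (a) and (b) hold even where no oracle rule exists, that is, where the listed hypotheses do not capture the irregularity. Wald intervals have exact pointwise asymptotic coverage for each contrast with positive variance.

In Example 2, let the hypotheses record the support, the ranks of all principal submatrices of $Q$, and the active-block compatibility condition of Quaini and Trojani (2022). When that condition holds, their refitted estimator, with the true support and rank, is one of the oracle rules in part (c).

### 3.3 Scope of the results

Pointwise adaptation can be costly close to a singularity. The next result bounds the cost by the modulus of continuity of the problem,
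$$\omega(m,t):=\sup\{d_H(S(m'),S(m)):m'\in\mathcal M,\ \|m'-m\|\le t\}.$$

**Proposition 1 (Finite-sample safeguard).** *There is a modification $\hat S_n^\dagger$ of $\hat S_n$ such that $\Pr(\hat S_n^\dagger=\hat S_n)\to1$ under Assumption 1, and such that for all $n$ and all $m_0\in\mathcal M$,*
$$\|\hat m_n-m_0\|<\nu_n\quad\Longrightarrow\quad d_H\big(\hat S_n^\dagger,S(m_0)\big)\le\omega(m_0,2\nu_n)+\nu_n .$$
*Under Assumption 2 the same holds for $\hat\beta_n$.*

Under i.i.d. sampling, the premise fails with probability at most $\mathbb E\|g_i\|^2/(n\nu_n^2)$, and $\sqrt n\,\nu_n$ may diverge arbitrarily slowly. Thus the bound $\omega(m_0,Cn^{-1/2})$ available for minimum-distance estimators is kept, up to a slowly diverging factor in its argument.

We next show that smoothness alone is insufficient, even for a point-identified scalar.

**Proposition 2 (Failure for smooth moments).** *For every $a_n\to\infty$ there is $b\in\mathcal H$, strictly increasing on $\Theta=[0,1]$, with the following property. In the model $w_i\sim N(b(\theta_0),1)$ with $g(w,\theta)=w-b(\theta)$, no estimator satisfies $a_n(\hat\theta_n-\theta_0)=O_{\Pr}(1)$ at every $\theta_0\in[0,1]$.*

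This model meets every requirement of Assumption 2 except analyticity.

## 4. Moment models with irregular designs

### 4.1 Singular designs

We first record what the general theory gives for the model (2).

**Corollary 1 (Identified sets, bounds, and the Ridgeless estimand).** *Let $\mathcal M=\{m\in\mathcal A:\Theta_I(m)\neq\emptyset\}$. There are estimators such that, under every distribution satisfying Assumption 2:*

*(i) $\Theta_I(m_0)$ and its coordinate projections are estimated at rate $n^{-1/2}$ in Hausdorff distance, with the confidence sets of Theorem 2;*

*(ii) the sharp bounds on each coordinate and the nonlinear Ridgeless estimand are estimated with the properties in Theorem 3;*

*(iii) the dimension of $\Theta_I(m_0)$, and whether it is a singleton, are recovered with probability tending to one.*

*With $\mathcal M=\mathcal A$, the same holds for the set of minimizers over $\Theta$ of $\sum_{l\le q_1}m_l^2+\sum_{l>q_1}\min(m_l,0)^2$, and correct specification is decided consistently.*

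The estimators in part (ii) also meet the benchmark requirement of Quaini and Trojani (2022). Their limit theory for proximal steps therefore becomes available in every analytic moment model, whatever the rank of the Jacobian.

### 4.2 Nearly-singular designs

Following Quaini and Trojani (2022), we let the population moments approach a possibly singular limit, and take the estimand of the limit as the target.

**Corollary 2 (Near singularity).** *Let $m_{0n}=m_0+\Delta/\tau_n$, with $m_0\in\mathcal M$, $\Delta\in\mathcal H$, and $\tau_n\to\infty$. Suppose that $\sqrt n(\hat m_n-m_{0n})\to_dZ$ in $\mathcal H$, that $\nu_n\to0$, and that $\nu_n\min(\sqrt n,\tau_n)\to\infty$.*

*(i) If $\sqrt n/\tau_n\to\kappa<\infty$, then $\sqrt n(\hat u_n-u_0)\to_dD\Psi_{j_0}(m_0)(Z+\kappa\Delta)$.*

*(ii) If $\sqrt n/\tau_n\to\infty$, then $\tau_n(\hat u_n-u_0)\to_{\Pr}D\Psi_{j_0}(m_0)\Delta$.*

*In both cases, $d_H(\hat S_n,S(m_0))=O_{\Pr}(n^{-1/2}+\tau_n^{-1})$.*

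The conditions on $\nu_n$ are those used for eigenvalue thresholding in the linear model. As in that model, near singularity enters the limit only through a linear drift.

---

# Supplementary Material

## A. Notation and background

We write $\operatorname{cl}$ and $\operatorname{int}$ for closure and interior. The map $\tau(x):=x/(1+|x|)$, applied coordinatewise, identifies $\mathbb R^N$ with $(-1,1)^N$.

A set is called *subanalytic* if it is defined by a formula involving real constants and finitely many functions analytic near boxes and restricted to those boxes. These are the globally subanalytic sets. The class is closed under logical operations and contains every $S(m)$ with $m\in\mathcal A$. We use four published facts.

**(F1)** If $X\ne\emptyset$ is subanalytic, then $\dim(\operatorname{cl}X\setminus X)<\dim X$, where $\dim\emptyset=-\infty$ (van den Dries, 1986; 1998, Ch. 4).

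Consequently, if $X\subseteq Y$ are subanalytic and $X$ is dense in $Y$, then $Y\setminus X$ is nowhere dense in $Y$. Otherwise, within some open ball, each of $X$ and $Y\setminus X$ would lie in the closure of the other, and each would have smaller dimension than the other.

**(F2)** A positive nondecreasing subanalytic function on $(0,1]$ is bounded below by $t^j/j$ for some integer $j\ge1$. This is the Łojasiewicz inequality; see van den Dries (1986).

**(F3)** (Gabrielov, 1996.) Let $v_1,\ldots,v_k$ be analytic near boxes $K_1,\ldots,K_k$. Every set defined, as in Definition 1, from the restrictions $v_i|_{K_i}$ and their derivatives has the form
$$\{x:\ (x,z)\in X\text{ for some }z\in K\}.$$
Here $K$ is a finite product of copies of the $K_i$, and $X$ is given by a Boolean combination of sign conditions on *jet polynomials*. These are polynomials with rational coefficients in $x$, in $z$, and in derivatives of the $v_i$ evaluated at the blocks of $z$.

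This is Gabrielov's model completeness theorem for families of restricted analytic functions closed under differentiation. To reach the displayed form, unbounded variables are first transformed by $\tau$. Quantified variables that are not arguments of the $v_i$ are afterwards removed by the Tarski–Seidenberg theorem. No real constants are introduced.

**(F4)** (Bierstone and Milman, 2004, Section 3 and Theorem 5.9.) Let $\mathcal C$ be a class of real analytic functions on open subsets of Euclidean spaces that contains the real polynomials. Suppose it is closed under composition, differentiation, solution of nonsingular implicit equations, and division by $x_i-a$ of functions that vanish on $\{x_i=a\}$.

Let $v\in\mathcal C$ be not identically zero on a connected open set $M$, and let $K\subset M$ be compact. Then there are a neighborhood $W$ of $K$, a $\mathcal C$-manifold $M'$, and a proper surjective $\mathcal C$-map $\sigma:M'\to W$ with the following property. Near each point of $M'$, in suitable $\mathcal C$-coordinates centered there, $v\circ\sigma$ is a monomial times a nonvanishing function.

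## B. Supporting results

Theorem 1 combines two independent statements. Let $\mathcal D$ be the set of $m\in\mathcal A$ for which $S(m)$ is nonempty and compact.

**Proposition B.1 (Continuity on closed pieces).** *The set $\mathcal D$ is a countable union of relatively closed sets, on each of which $h$ is constant and $S$ is continuous for $d_H$.*

**Proposition B.2 (Countably many parametrizations).** *There is a countable family of $C^2$ maps $\Psi:U\to C(T;\mathbb R^p)$, with $U\subseteq\mathcal H$ open and $T$ a finite disjoint union of cubes, such that each $m\in\mathcal D$ satisfies $m\in U$ and $S(m)=\Psi(m)(T)$ for some member of the family.*

The second proposition supplies a correct formula at each $m$. The first makes it possible to tell from data which formula is correct.

## C. Proofs

### C.1 Proofs of the results in Section 2

**Proof of Theorem 1.** Let $G$ be one of the closed sets of Proposition B.1, and let $\Psi:U\to C(T;\mathbb R^p)$ be one of the maps of Proposition B.2. For $k\ge1$, put
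$$F:=\{m\in\mathcal M\cap G:\ \operatorname{dist}(m,\mathcal H\setminus U)\ge1/k,\ \ S(m)=\Psi(m)(T)\}.$$
The conditions before the last define a closed subset of $\mathcal M$. On that subset, both $S(m)$ and $\Psi(m)(T)$ are continuous for $d_H$. Hence $F$ is closed in $\mathcal M$. There are countably many triples $(G,\Psi,k)$, and the corresponding sets cover $\mathcal M$. ∎

### C.2 Proofs of the results in Section 3

**Proof of Theorem 2.** (i) We have $\|\hat m_n-m_0\|=o_{\Pr}(\nu_n)$, so $\operatorname{dist}(\hat m_n,F_{j_0})<\nu_n$ with probability tending to one. For each of the finitely many $j<j_0$, closedness gives $\operatorname{dist}(m_0,F_j)>0$. Since $\nu_n\to0$, these indices are rejected with probability tending to one.

(ii) With probability tending to one, $\hat j_n=j_0$ and $\hat m_n\in U_{j_0}$. The weak limit follows from the delta method. On the same event, $d_H(\hat S_n,S(m_0))\le\|\hat u_n-u_0\|_\infty$.

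(iii) By part (i) we may replace $\hat j_n$ by $j_0$. Given the data, $\eta_n^*$ has law $N(0,\hat\Omega_n)$, where $\hat\Omega_n$ is the sample covariance operator. The strong law gives $\hat\Omega_n\to\Omega_0$ in trace norm almost surely, so these Gaussian laws converge weakly to $N(0,\Omega_0)$. Also $D\Psi_{j_0}(\hat m_n)\to D\Psi_{j_0}(m_0)$ in operator norm almost surely.

The conditional law that defines $\hat c_n$ therefore converges to the law of $Y:=\|D\Psi_{j_0}(m_0)\eta\|_\infty$. Let $c$ be the $(1-\alpha)$-quantile of $Y$. Then $\hat c_n=O_{\Pr}(1)$ and $\Pr(\hat c_n\ge c-\epsilon/2)\to1$. By part (ii) and the portmanteau theorem,
$$\liminf_n\Pr\big(\sqrt n\|\hat u_n-u_0\|_\infty<c+\epsilon/2\big)\ge\Pr(Y<c+\epsilon/2)\ge1-\alpha. \qquad∎$$

**Proof of Theorem 3.** *Step 1: a countable list of rules.* Fix $j$. Let $\mathcal O_j$ consist of the pairs $(\Phi,U)$ such that $U\subset\mathcal H$ is an open ball, $\Phi:U\to\mathbb R^p$ is $C^2$ with bounded first and second derivatives, and $\Phi=\psi$ on $F_j\cap U$. Every $m\in F_j$ lies in the ball of some pair: take $\Phi(f)=\Psi_j(f)(t)$ for a fixed $t\in T_j$, on a small ball about $m$.

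Let $\mathcal S$ be the space of Hilbert–Schmidt operators on $\mathcal H$. The function
$$v_\Phi(f,\Omega):=\operatorname{tr}\big(D\Phi(f)\,\Omega\,D\Phi(f)^*\big)$$
is continuous on $U\times\mathcal S$. Since $\mathcal H\times\mathcal S$ is a separable metric space, for each rational $a$ the open sets $\{v_\Phi<a\}$ have a countable subfamily with the same union.

Collecting these subfamilies gives a sequence $(\Phi_l,B_l)$ in $\mathcal O_j$ such that, for all $m\in F_j$ and $\Omega\in\mathcal S$,
$$\inf_{l:\,m\in B_l}v_{\Phi_l}(m,\Omega)=\inf_{(\Phi,U)\in\mathcal O_j:\,m\in U}v_\Phi(m,\Omega). \tag{C.1}$$
Let $M_l$ bound the first two derivatives of $\Phi_l$. None of these choices depends on the distribution.

*Step 2: the estimator.* Use the list for $j=\hat j_n$. Let $\tilde m$ and $\tilde\Omega$ be the sample mean and covariance of the first $n_1=\lceil\sqrt n\rceil$ observations. Let $L_n$ be the set of $l\le n$ such that $M_l\le\log n$ and $B_l$ contains the ball of radius $1/\log n$ about $\tilde m$. Let $\hat l$ be the first minimizer of $v_{\Phi_l}(\tilde m,\tilde\Omega)$ over $L_n$, and put
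$$\bar\beta_n:=\Phi_{\hat l}(\hat m_n),\qquad\hat V_n:=D\Phi_{\hat l}(\tilde m)\,\tilde\Omega\,D\Phi_{\hat l}(\tilde m)^* .$$
Obtain $\hat\beta_n$ from $\bar\beta_n$ by setting to zero the coordinates that $\hat h_n$ declares zero.

By Theorem 2(i), it suffices to analyze this procedure with $j=j_0$ held fixed. Then $\hat l$ depends only on the first $n_1$ observations.

*Step 3: the efficient influence function.* For $(\Phi,U)\in\mathcal O_{j_0}$ with $m_0\in U$, let $\varphi_\Phi(g):=D\Phi(m_0)(g-m_0)$. Let $\mathcal P$ be the $L^2$-closure of these functions under the law of $g_i$.

If $\Phi$ and $\Phi'$ are two such rules and $A$ is a $p\times p$ matrix, then $\Phi+A(\Phi'-\Phi)$ is another one on a smaller ball. Hence $\mathcal P$ is stable under $(\varphi,\varphi')\mapsto\varphi+A(\varphi'-\varphi)$. In particular, $\mathcal P$ is a closed affine space and has a unique element $\varphi_*$ of minimum norm. The first-order condition in $A$ gives $\mathbb E[\varphi_*(\varphi-\varphi_*)^\top]=0$. Writing $V:=\operatorname{Var}(\varphi_*)$, we obtain
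$$\operatorname{Var}(\varphi)=V+\operatorname{Var}(\varphi-\varphi_*)\qquad\text{for all }\varphi\in\mathcal P. \tag{C.2}$$
Because $h$ is constant on $F_{j_0}$, every oracle rule at $m_0$, restricted to a small ball, belongs to $\mathcal O_{j_0}$. So (C.2) proves part (c).

*Step 4: the expansion.* The fourth moment bound gives $\|\tilde m-m_0\|+\|\tilde\Omega-\Omega_0\|_{\mathcal S}=O_{\Pr}(n^{-1/4})$. With probability tending to one, $m_0$ and $\hat m_n$ thus lie in $B_l$ for all $l\in L_n$, and
$$\max_{l\in L_n}\big\|D\Phi_l(\tilde m)\tilde\Omega D\Phi_l(\tilde m)^*-\operatorname{Var}(\varphi_{\Phi_l})\big\|=O_{\Pr}(n^{-1/4}\log^2n). \tag{C.3}$$
Each fixed $l$ with $m_0\in B_l$ belongs to $L_n$ with probability tending to one. Write $\hat\varphi:=\varphi_{\Phi_{\hat l}}$. By (C.1) and (C.3), $\|\hat\varphi\|_{L^2}^2\to_{\Pr}\operatorname{tr}V$. By (C.2), $\|\hat\varphi-\varphi_*\|_{L^2}\to_{\Pr}0$. Then (C.3) gives $\hat V_n\to_{\Pr}V$.

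Since $\Phi_{\hat l}(m_0)=\psi(m_0)$, Taylor's formula yields
$$\sqrt n\big(\bar\beta_n-\psi(m_0)\big)=n^{-1/2}\sum_{i\le n}\hat\varphi(g_i)+O_{\Pr}(n^{-1/2}\log n).$$
The terms with $i\le n_1$ contribute $O_{\Pr}(n^{-1/4}\log n)$, both for $\hat\varphi$ and for $\varphi_*$. Given the first $n_1$ observations, $n^{-1/2}\sum_{i>n_1}(\hat\varphi-\varphi_*)(g_i)$ is centered with second moment at most $\|\hat\varphi-\varphi_*\|_{L^2}^2$. It is therefore $o_{\Pr}(1)$. This proves part (b) for $\bar\beta_n$.

If $\psi_i(m_0)=0$, then $\psi_i$ vanishes on $F_{j_0}$. Replacing the $i$th coordinate of a rule by zero then gives another rule, so the $i$th coordinate of $\varphi_*$ is zero. Hence part (b) also holds for $\hat\beta_n$. Part (a) follows from Theorem 2(i) and consistency. ∎

**Proof of Proposition 1.** Choose a countable dense subset $\{(m_i,S(m_i))\}$ of the graph of $S$ over $\mathcal M$. Let $J_n:=\{i:\|m_i-\hat m_n\|<\nu_n\}$. Keep $\hat S_n$ if $J_n$ is empty, or if $d_H(\hat S_n,S(m_i))<\nu_n$ for some $i\in J_n$. Otherwise report $S(m_i)$ with $i=\min J_n$.

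If $\|\hat m_n-m_0\|<\nu_n$, then $J_n$ is nonempty, and every $i\in J_n$ has $\|m_i-m_0\|<2\nu_n$. This gives the bound. If also $d_H(\hat S_n,S(m_0))<\nu_n$, density shows that $\hat S_n$ is kept. Both events have probability tending to one, since $r_n\nu_n\to\infty$. The argument for $\hat\beta_n$ is the same. ∎

**Proof of Proposition 2.** We use a category argument in the tradition of Le Cam and Schwartz (1960).

Let $K$ be the middle-thirds Cantor set, with gaps $(s_k,t_k)$. Let $b_k$ equal $0$ to the left of $s_k$ and $1$ to the right of $t_k$, with derivative proportional to $\exp\{-(\theta-s_k)^{-2}-(t_k-\theta)^{-2}\}$ in between. Its $l$th derivative is bounded by $C_k^{l+1}(l!)^{3/2}$, so $b_k\in\mathcal H$.

Choose $n_k\ge k$ with $a_{n_k}(t_k-s_k)\ge k$. Then choose $\delta_k>0$ with $\delta_k\|b_k\|\le2^{-k}$ and $n_k\delta_k^2\le1/k$. The function $b:=\sum_k\delta_kb_k$ lies in $\mathcal H$ and satisfies $b(t_k)-b(s_k)=\delta_k$. It is strictly increasing on $[0,1]$, because the gaps are dense.

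Suppose that $\hat\theta_n$ attains the rate $a_n$ everywhere. Then the sets
$$K_M:=\{\theta\in K:\ {\Pr}_\theta(a_n|\hat\theta_n-\theta|>M)\le1/4\text{ for all }n\ge M\},\qquad M\in\mathbb N,$$
cover $K$. They are closed, by Fatou's lemma and the continuity of $\theta\mapsto\Pr_\theta$ in total variation for fixed $n$. By Baire's theorem, some $K_M$ contains a nonempty relatively open subset of $K$. It thus contains both endpoints of infinitely many gaps.

Take such a gap with $k>2M$, and let $n=n_k$. The events $\{a_n|\hat\theta_n-s_k|\le M\}$ and $\{a_n|\hat\theta_n-t_k|\le M\}$ are disjoint, and they have probability at least $3/4$ under $s_k$ and $t_k$ respectively. The total variation distance between the two sample laws is therefore at least $1/2$. But it is at most $\sqrt{n_k}\,\delta_k/2\le1/(2\sqrt k)$, a contradiction. ∎

### C.3 Proofs of the results in Section 4

**Proof of Corollary 1.** The sets, points, and hypotheses involved are definable, as in Example 1. The sets are nonempty and compact on the stated models. Apply Theorems 2 and 3. ∎

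**Proof of Corollary 2.** Assumption 1 holds with $(r_n,\eta)=(\sqrt n,Z+\kappa\Delta)$ in case (i), and with $(r_n,\eta)=(\tau_n,\Delta)$ in case (ii). Apply Theorem 2. ∎

## D. Proofs of supporting results

### D.1 Proof of Proposition B.1

Let $I=[-1,1]$. Let $\mathcal K_N$ be the compact space of compact subsets of $I^N$ under $d_H$, with $\emptyset$ as an isolated point. Put $\rho(x,B):=\min\{1,\operatorname{dist}(x,B)\}$, so that $\rho(x,\emptyset)=1$. This function is jointly continuous.

Call a map $A:\mathcal A\to\mathcal K_N$ *tame* if its values are subanalytic and $\mathcal A$ is a countable union of relatively closed sets on each of which $A$ is continuous. By intersecting covers, finitely many tame maps can be given a common cover. We suppress the argument $m$.

**Lemma D.1.** *If $A$ and $B$ are tame, then so are $A\cup B$, $A\times B$, the coordinate projections and permutations of $A$, and*
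$$\{(x,t):x\in A,\ 0\le t\le\rho(x,B)\},\qquad A\cap B,\qquad\operatorname{cl}(A\setminus B).$$

*Proof.* All values are subanalytic, and all the operations but the last two are continuous. For each of the last two, we find closed sets $E_j\subseteq\mathcal K_N^2$ on which the operation is continuous and whose union contains every subanalytic pair. Intersecting a common cover for $A$ and $B$ with the preimages of the $E_j$ then gives the required closed cover.

*Intersection.* Let $E_j$ be the set of pairs with
$$\rho(x,A\cap B)^j\le j\,\rho(x,B)\qquad\text{for all }x\in A .$$
Consider $t\mapsto\inf\{\rho(x,B):x\in A,\ \rho(x,A\cap B)\ge t\}$, with $\inf\emptyset=1$. This function is nondecreasing, and it is positive by compactness. By (F2), every subanalytic pair lies in some $E_j$.

Let $(A_i,B_i)\in E_j$ converge to $(A,B)$, and let $L$ be any subsequential limit of $A_i\cap B_i$. Then $L\subseteq A\cap B$. Approximating $x\in A$ by points of $A_i$ gives $\rho(x,L)^j\le j\rho(x,B)$. For $x\in A\cap B$ this forces $x\in L$. Hence $L=A\cap B$ and $(A,B)\in E_j$, which proves both continuity and closedness.

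*Closed difference.* Now let $E_j$ be the set of pairs such that, for all $x\in\operatorname{cl}(A\setminus B)$ and $t\in(0,1]$,
$$\text{some }y\in A\text{ has }|y-x|\le t\text{ and }\rho(y,B)\ge t^j/j. \tag{D.1}$$
The function
$$t\mapsto\inf_{x\in\operatorname{cl}(A\setminus B)}\ \max\{\rho(y,B):y\in A,\ |y-x|\le t\}$$
is nondecreasing. It is positive, because finitely many balls of radius $t$ centered in $A\setminus B$ cover $\operatorname{cl}(A\setminus B)$. By (F2), every subanalytic pair lies in some $E_j$.

Let $(A_i,B_i)\in E_j$ converge to $(A,B)$, and let $L$ be any subsequential limit of $\operatorname{cl}(A_i\setminus B_i)$. Each point of $A\setminus B$ is a limit of points of $A_i\setminus B_i$, so $\operatorname{cl}(A\setminus B)\subseteq L$. Passing to the limit shows that (D.1) holds for $(A,B)$ at every $x\in L$ and every $t$. Hence $L\subseteq\operatorname{cl}(A\setminus B)$ and $(A,B)\in E_j$. ∎

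Call a family $m\mapsto X(m)\subseteq I^N$ *constructible* if $X=\bigcup_{i\le k}(A_i\setminus B_i)$ for tame maps $A_i,B_i$. By Lemma D.1, constructible families are closed under Boolean operations, products, and permutations of coordinates. The next lemma treats projections. Its descent on dimension is modeled on proofs of complement theorems (Gabrielov, 1996; Wilkie, 1999). The point here is to use the same finite sequence of operations for every $m$.

**Lemma D.2.** *The image of a constructible family under the projection $\pi:I^{N+1}\to I^N$ is constructible.*

*Proof.* It suffices to treat $X=\pi(A\setminus B)$. The map
$$D:=\{(\pi x,t):x\in A,\ 0\le t\le\rho(x,B)\}$$
is tame. Its sections $D_t$, $t\ge0$, are compact and decreasing in $t$, and $X=\bigcup_{t>0}D_t$.

Given a tame $C\subseteq I^N$, define
$$C':=\pi\Big(\operatorname{cl}\big[((C\times[0,1])\cap D)\setminus(I^N\times\{0\})\big]\Big)=\operatorname{cl}(C\cap X),$$
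$$C'':=\big\{x:(x,0)\in\operatorname{cl}\big[(C'\times[0,1])\setminus D\big]\big\}.$$
Both are tame by Lemma D.1, and $C''\subseteq C'\subseteq C$. A point of $C'$ lies outside $C''$ exactly when one of its neighborhoods in $C'$ is contained in some $D_t$ with $t>0$. In particular $C'\setminus C''\subseteq X$, and so
$$C\cap X=(C'\setminus C'')\cup(C''\cap X). \tag{D.2}$$

We claim that $C''$ is nowhere dense in $C'$, for every $m$. The set $C'\cap X$ is dense in $C'$. By the consequence of (F1), every nonempty relatively open subset of $C'$ contains a nonempty relatively open set $V\subseteq X$. The set $V$ is locally compact and is covered by the closed sets $D_{1/i}$. By Baire's theorem, some $D_{1/i}$ contains a nonempty open subset of $V$. This subset misses $C''$, which proves the claim.

Therefore $C''\subseteq\operatorname{cl}(C'\setminus C'')\setminus(C'\setminus C'')$. By (F1), either $C''$ is empty or $\dim C''<\dim C$.

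Start from $C_0=I^N$ and put $C_{i+1}=C_i''$. Then $C_{N+1}=\emptyset$ for every $m$, and (D.2) gives
$$X=\bigcup_{i=0}^N(C_i'\setminus C_{i+1}). \qquad∎$$

**Proof of Proposition B.1.** We show by induction on the formula that $m\mapsto\tau(S(m))$ is constructible.

A polynomial atom gives a fixed semialgebraic set, which is a Boolean combination of compact semialgebraic sets. In an atom of the second kind we may assume that the variables are distinct. It then gives the image under $\tau$ of the graph of $\partial^\alpha m_l$ over $\Theta$, which is compact and continuous in $m$. Unused variables contribute factors $(-1,1)$. Connectives are Boolean operations within $(-1,1)^N$, and quantifiers are handled by Lemma D.2.

Writing $\tau(S)=\bigcup_i(A_i\setminus B_i)$, we see that $\operatorname{cl}\tau(S)=\bigcup_i\operatorname{cl}(A_i\setminus B_i)$ is tame. On $\mathcal D$ it equals $\tau(S)$, a compact subset of the open cube. The map $\tau^{-1}$ acts continuously on such sets. Hence $S$ is continuous on each member of a countable closed cover of $\mathcal D$.

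A hypothesis is the case $N=0$, where $\mathcal K_0$ has two points. Its truth value is therefore locally constant on each member of a countable closed cover. Take a common cover and split each member according to the value of $h$. ∎

### D.2 Proof of Proposition B.2

Resolution of singularities parametrizes $S(m)$ for one fixed $m$, but it uses real constants adapted to that $m$. There are uncountably many choices of such constants. We first carry out the resolution within a countable class of operations, and then show that the constants can be produced by the same operations.

A *scheme* on a box $B$ is a map $\Sigma$, from an open subset of $\mathcal H$ to $C^\infty(B)$, obtained by finitely many uses of the following rules.

- **(R1)** The maps $f\mapsto f_l$ are schemes on $\Theta^+$. A fixed polynomial with rational coefficients is a scheme on any box.
- **(R2)** A partial derivative of a scheme is a scheme.
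- **(R3)** If $\Sigma_0$ is a scheme on $B_0\subset\mathbb R^e$ and $\Sigma_1,\ldots,\Sigma_e$ are schemes on $B$, then $f\mapsto(\Sigma_0f)\circ(\Sigma_1f,\ldots,\Sigma_ef)$ is a scheme on $B$. It is defined where the inner map sends $B$ into $\operatorname{int}B_0$.
- **(R4)** If $\Sigma$ is a scheme on $B\times[0,1]$, then $f\mapsto\int_0^1\Sigma f(\cdot,s)\,ds$ is a scheme on $B$.
- **(R5)** If $\Sigma$ is a scheme on a box $B\times[a,b]$, then the solution $y(\cdot)$ of $\Sigma f(x,y(x))=0$ is a scheme on $B$. It is defined where $\partial_y\Sigma f>0$ on $B\times[a,b]$ and $\Sigma f(\cdot,a)<0<\Sigma f(\cdot,b)$ on $B$.

We allow the zero-dimensional box. A scheme on it is real-valued, and (R3) with $e=0$ turns it into a constant function on any box. Since boxes have rational endpoints, there are only countably many schemes.

**Lemma D.3.** *Every scheme has an open domain and is a $C^2$ map into $C^k(B)$ for every $k$. If $m\in\mathcal A$ lies in its domain, then $\Sigma m$ is analytic near $B$.*

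*Proof.* We use induction on the rules. Each rule preserves analyticity. The domain conditions are strict inequalities on compact sets, so they are open. Rules (R1), (R2), and (R4) involve only constant maps and bounded linear maps between the spaces $\mathcal H$ and $C^k$.

For the other two rules, consider the substitution $(v,u)\mapsto v(\cdot,u(\cdot))$, where $v\in C^{k+3}(B\times B_0)$, $u\in C^k(B;\mathbb R^e)$, and $u(B)\subset\operatorname{int}B_0$. It is a $C^2$ map into $C^k(B)$. This follows from linearity in $v$, Taylor's formula in $u$, and the chain-rule bound
$$\|v(\cdot,u(\cdot))\|_{C^k}\le C\|v\|_{C^k}(1+\|u\|_{C^k})^k .$$
This settles (R3).

For (R5), apply the Banach space implicit function theorem to $(f,y)\mapsto\Sigma f(\cdot,y(\cdot))\in C^k(B)$. Its derivative in $y$ is multiplication by a positive smooth function, which is invertible. By monotonicity in $y$, the resulting local $C^2$ solution is the one in (R5). ∎

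Fix $m\in\mathcal D$. Call a function on an open set *elementary* if, near each point, it equals $\Sigma m$ for a scheme defined at $m$ whose box contains that point in its interior. In dimension zero we speak of *elementary numbers*. By (R1)–(R3) on small boxes, elementary functions are closed under composition, sums, products, and differentiation.

They are also closed under the solution of nonsingular systems. Indeed, suppose that $r$ elementary functions vanish at a point where their Jacobian in $r$ of the variables is invertible. One of them has a nonzero derivative in the last of these variables. After a change of sign if needed, (R5) on a small box solves for that variable. Rule (R3) substitutes the solution into the other equations, whose Jacobian remains invertible. Induction and back-substitution give the claim. In particular:

$$\text{a nonsingular zero of a square elementary system has elementary coordinates.} \tag{D.3}$$

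The next lemma follows the standard passage from normal crossings to images of orthants; see Rolin, Speissegger and Wilkie (2003).

**Lemma D.4 (Parametrization with constants).** *There are $\mathbb R^p$-valued schemes $\Sigma_1,\ldots,\Sigma_J$ defined at $m$, a box $\Gamma$, and a point $c\in\Gamma$ such that the box of each scheme contains $\Gamma\times[0,1]^N$ in its interior and*
$$S(m)=\bigcup_{i\le J}(\Sigma_im)\big(\{c\}\times[0,1]^N\big). \tag{D.4}$$

*Proof.* Let $\mathcal C$ be the class of functions obtained locally from elementary functions by freezing some variables at real values. Its members are analytic, and it contains the real polynomials. By the preceding remarks, it is closed under composition, differentiation, and implicit functions. It is therefore also closed under reciprocals of nonvanishing functions.

Suppose that $v\in\mathcal C$ vanishes on $\{x_1=a\}$. Near a point of this hyperplane,
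$$\frac{v(x)}{x_1-a}=\int_0^1\partial_1v\big(a+s(x_1-a),x_2,\ldots\big)\,ds .$$
The right side lies in $\mathcal C$ by (R2)–(R4), with $a$ as one more frozen variable. Away from the hyperplane the quotient lies in $\mathcal C$ by closure under reciprocals. Thus (F4) applies to $\mathcal C$.

By (F3), $S(m)=\pi(X)$, where $\pi$ is the projection on $\mathbb R^p$ and $X\subseteq S(m)\times\Theta^k$. Within $M:=\mathbb R^p\times(\operatorname{int}\Theta^+)^k$, the set $X$ is given by sign conditions on jet polynomials $v_1,\ldots,v_e\in\mathcal C$. We include among them the affine functions that define $\Theta^k$, and we discard any that vanish identically. Let $N=\dim M$.

Apply (F4) to the product of the $v_i$ and the compact set $K=S(m)\times\Theta^k$. Each point of $\sigma^{-1}(K)$ has centered $\mathcal C$-coordinates $y$ in which the product, composed with $\sigma$, is a monomial times a unit. By unique factorization of convergent power series, the same is true of each $v_i\circ\sigma$.

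Choose a rational $\delta>0$ so small that two things hold near the cube $[-\delta,\delta]^N$: these units have no zeros, and $\pi\circ\sigma$ is given by a single vector of schemes with frozen variables. As $\sigma$ is proper, finitely many such cubes cover $\sigma^{-1}(K)$.

In each cube, the signs of the $v_i\circ\sigma$ depend only on the signs of the coordinates. So $\sigma^{-1}(X)$ meets the cube in a union of sets $\{\operatorname{sign}y=\varepsilon\}$, with $\varepsilon\in\{-1,0,1\}^N$. Since $\sigma$ is surjective, the images of these sets under $\pi\circ\sigma$ have union $S(m)$. Since $S(m)$ is closed, the same is true of the images of their closures.

Each closure is the image of $[0,1]^N$ under $t\mapsto(\delta\varepsilon_1t_1,\ldots,\delta\varepsilon_Nt_N)$. Compose with these rational linear maps, collect all frozen values in one vector $c$, and take for $\Gamma$ a small box containing $c$. ∎

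The next lemma removes the constants. Its maximal-rank argument goes back to Wilkie (1996), and is related to deflation in numerical algebraic geometry (Hauenstein and Wampler, 2013).

**Lemma D.5 (Definable numbers are elementary).** *Consider finitely many functions $\Sigma m$, each restricted to a box in the interior of the box of its scheme. If $c^*\in\mathbb R^s$ is the unique solution of a formula in these functions, then the coordinates of $c^*$ are elementary numbers.*

*Proof.* Apply (F3) to $\{c^*\}$, and keep one satisfiable conjunction of sign conditions. Introduce slack variables $w$ to replace each inequality $v>0$ by $vw^2=1$, and each constraint $z_i\in[a,b]$ by $(z_i-a)(b-z_i)=w^2$. Summing squares gives a single jet polynomial $e$ on an open set $O\subseteq\mathbb R^L$. Its zero set $X$ is nonempty, and every point of $X$ has $c^*$ as its first $s$ coordinates.

Let $\mathcal R$ be the ring of jet polynomials on $O$. It is closed under partial differentiation, and its members are elementary. Choose $z^0\in X$ and $H_1,\ldots,H_r\in\mathcal R$ vanishing at $z^0$ with independent differentials there. Take $r$ maximal over all such choices, including the choice of $z^0$. By (D.3), it suffices to prove that $r=L$.

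Suppose that $r<L$. After reordering the variables, $\Lambda:=\det(\partial H_i/\partial z_j)_{i,j\le r}$ is nonzero at $z^0$, where $\Lambda=1$ if $r=0$. Near $z^0$, the set $Y:=\{H_1=\cdots=H_r=0\}$ is an analytic manifold with coordinates $z_{r+1},\ldots,z_L$. For $v\in\mathcal R$ and $l>r$, put
$$\delta_lv:=\det\frac{\partial(H_1,\ldots,H_r,v)}{\partial(z_1,\ldots,z_r,z_l)}\in\mathcal R .$$
The Schur complement formula gives $(\delta_lv)|_Y=\Lambda\cdot\partial_l(v|_Y)$.

We claim that every $v\in\mathcal R$ with $v(z^0)=0$ vanishes on $Y$ near $z^0$. Otherwise, by analyticity, we can choose such a $v$ for which $v|_Y$ has the smallest finite order $k\ge1$ at $z^0$. Some $\delta_lv$ then has order $k-1$ on $Y$. If $k>1$, this contradicts the minimality of $k$. If $k=1$, the differentials of $H_1,\ldots,H_r,v$ are independent at $z^0$, which contradicts the maximality of $r$.

Applying the claim to $e$ shows that $Y\subseteq X$ near $z^0$. Choose a nearby point of $Y$ at which $\Lambda\ne0$ and $z_L$ equals a rational number $a$. This point lies in $X$. The functions $H_1,\ldots,H_r,z_L-a$ belong to $\mathcal R$ and vanish there with independent differentials. This contradicts the maximality of $r$. ∎

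**Proof of Proposition B.2.** Take the schemes and the box $\Gamma$ from Lemma D.4. The set of $c\in\Gamma$ satisfying (D.4) is nonempty. It is compact, because the right side of (D.4) is continuous in $c$ for $d_H$.

Its lexicographically smallest element $c^*$ is the unique solution of a formula in $m|_\Theta$ and the restrictions of the $\Sigma_im$ to $\Gamma\times[0,1]^N$. By Lemma D.5, $c^*=\gamma(m)$ for a vector $\gamma$ of real-valued schemes.

By (R3), each map $f\mapsto(\Sigma_if)(\gamma(f),\cdot)$ is a vector of schemes on $[0,1]^N$ that is defined at $m$. At $f=m$, the images of these $J$ functions have union $S(m)$. Let $T$ be the disjoint union of $J$ copies of $[0,1]^N$, and let $\Psi(f)$ equal the $i$th function on the $i$th copy. By Lemma D.3, $\Psi$ is a $C^2$ map from an open neighborhood of $m$ to $C(T;\mathbb R^p)$.

The map $\Psi$ is specified by a finite list of schemes. There are countably many such lists, and the collection of all of them does not depend on $m$. ∎
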